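\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\journalname{ }
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Evaluation Complexity of Anderson-Type Methods for Lipschitz Monotone Equations Whose Fixed-Point Map Ranges in an Ellipsoid, up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Evaluation Complexity of Anderson-Type Methods}
\institute{}
\maketitle

\begin{abstract}
Anderson acceleration was invented for integral equations, whose fixed-point maps are compact. We determine how much a method that mixes past iterates can gain from compactness, globally and without differentiability. Let $F=I-T$ be monotone and $L$-Lipschitz on $\R^n$, with $L\ge2$ fixed, and let $T$ take its values in an ellipsoid with semi-axes $a_1\ge a_2\ge\cdots$ centered at the initial point. We prove that the best Anderson-type method, with unrestricted memory and weights, needs $\min_m(m+\sqrt m\,a_m/\epsilon)$ evaluations to reach $\|F(x)\|\le\epsilon$ in the worst case. The best deterministic algorithm that knows the ellipsoid needs $\min_m(m+a_m/\epsilon)$. Both formulas hold up to powers of $\log(La_1/\epsilon)$, with constants independent of $n$. The first is attained by a method that is told only $\epsilon$, $L$ and $a_1$. For $a_m=m^{-\alpha}$ and large $n$, the optimal residuals after $N$ evaluations are $N^{-\max\{1,\alpha+1/2\}}$, up to logarithms, and $N^{-1-\alpha}$, up to constants. Thus mixing improves the exponent of Halpern's rate $1/N$ if and only if $\alpha>1/2$. Only evaluations of $F$ are counted.
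\end{abstract}

\section{Introduction}\label{Intro}
This paper concerns the monotone nonlinear equation
\begin{equation}\label{P}
F(x):=x-T(x)=0,\qquad T(\R^n)\subset K,
\end{equation}
where $K\subset\R^n$ is bounded and, for some $L\ge2$,
\begin{equation}\label{ML}
\ip{F(x)-F(y)}{x-y}\ge0,\quad \|F(x)-F(y)\|\le L\|x-y\|,\quad\forall\,x,y\in\R^n .
\end{equation}
We write $\mathcal M_L(K)$ for the class of these mappings $F$. It contains $I-T$ for every nonexpansive $T:\R^n\to K$. Another example is the Hammerstein mapping $F(x)=x+A^\top\phi(Ax)$ with $\phi$ bounded, monotone and Lipschitz. Here $K$ is an ellipsoid whose semi-axes are proportional to the singular values of $A$. Regularized logistic regression has this form after scaling. The dimension $n$ is often a discretization parameter, so we look for bounds that do not depend on it. Compactness then means that $K$ is close to subspaces of low dimension, as measured by the Kolmogorov widths
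\[
d_m(K)=\min_{\dim V\le m}\ \sup_{v\in K}\dist(v,V).
\]

Anderson acceleration (AA) was introduced for nonlinear integral equations \cite{Anderson65}. It forms the next iterate as an affine combination of earlier iterates and their images. On linear problems it is essentially GMRES \cite{WN11}, which is known to profit from compactness \cite{Moret97}. For nonlinear problems there are local rate estimates \cite{LZ26,TK15} and safeguards that ensure global convergence \cite{BL26,ZOB20}. Jin, Wang and Deng \cite{JWD24} combined AA with the derivative-free projection method (DFPM), which is built on the separating hyperplanes of Solodov and Svaiter \cite{SS98}. Their AA-DFPM converges globally for monotone equations and does well in experiments, but their rate estimates do not improve on those of DFPM. They use convex weights, and they suggest studying different weights for the iterates and for their images.

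This raises the question of what any choice of weights can achieve. We call a method \emph{Anderson-type} if it starts at $x_0=0$ and all its evaluation points, as well as its output, have the form
\begin{equation}\label{AT}
x_{k+1}=\sum_{j=0}^k b^k_jx_j+\sum_{j=0}^k c^k_jT(x_j),\qquad \sum_{j=0}^k(b^k_j+c^k_j)=1,
\end{equation}
with arbitrary real weights. Equivalently, $x_{k+1}\in\spn\{T(x_0),\dots,T(x_k)\}$. This covers AA with any window, damping and safeguard built from such steps, inertial and Halpern iterations, and unconstrained DFPM and AA-DFPM with the usual conjugate gradient directions.

Two extreme cases are understood. If $K$ is a ball of high dimension, anchoring gives a residual $O(1/N)$ after $N$ evaluations \cite{LK21,Lieder21,YR21}, and no amount of memory improves this order \cite{PR22}; see \cite{JSY26} for AA in particular. If the dimension is small, cutting planes solve nonexpansive problems with $O(n\log(1/\epsilon))$ evaluations \cite{HKS99}. Between these cases, the closest work we know is that of Loginov et al.\ \cite{LG26}. For variational inequalities on a known $\ell_1$ ball with a Euclidean Lipschitz operator, they reduce the weak gap at the rate $\widetilde O(N^{-2})$ and show that the exponent is optimal for deterministic methods. We are not aware of earlier residual bounds that are sharp between the two extremes, or of bounds for methods that must discover $K$ from their own history.

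Let $N_{\rm A}(K,\epsilon)$ be the least number of evaluations with which some deterministic Anderson-type method returns $x$ with $\|F(x)\|\le\epsilon$ for every $F\in\mathcal M_L(K)$. Let $N_*(K,\epsilon)$ be the same number for arbitrary deterministic algorithms, which may depend on $K$. For $a_1\ge\dots\ge a_n>0$, put $a_m=0$ when $m>n$, and define
\[
\mathcal E=\Big\{x:\sum_{j=1}^n\frac{x_j^2}{a_j^2}\le1\Big\},\qquad
\Psi=\min_{m\ge1}\Big(m+\frac{\sqrt m\,a_m}{\epsilon}\Big),\qquad
\Phi=\min_{m\ge1}\Big(m+\frac{a_m}{\epsilon}\Big).
\]

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $L\ge2$, $0<\epsilon\le a_1$ and $\ell=1+\ln(La_1/\epsilon)$. Then
\begin{align}
c\,\ell^{-1/2}\,\Psi-1&\le N_{\rm A}(\mathcal E,\epsilon)\le CL\ell^4\,\Psi,\label{mainA}\\
\tfrac14\Phi-1&\le N_*(\mathcal E,\epsilon)\le C(L+\ell)\,\Phi.\label{mainK}
\end{align}
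The upper bound in \eqref{mainA} is attained by a method whose only parameters are $\epsilon$, $L$ and $a_1$. The lower bound in \eqref{mainA} also holds for every deterministic algorithm that must work for all rotations of $\mathcal E$. All lower bounds hold already for nonexpansive $T$.
\end{theorem}

The contributions behind this theorem are the following.

$\bullet$ We construct an Anderson-type hyperplane method that adapts to the widths of an arbitrary unknown bounded range (Theorem \ref{thmA}). If $d_m(K)=O(m^{-\alpha})$ with $\alpha>1/2$, it needs $\widetilde O(\epsilon^{-2/(2\alpha+1)})$ evaluations for fixed $L$, compared with the bound $O(1/\epsilon)$ for anchoring. Its main device is an extrapolated sweep, which produces hyperplanes that remain valid while the learned subspace grows.

$\bullet$ For a known symmetric convex $K$, we show that the gains of cutting planes and of anchoring multiply (Theorem \ref{thmK}). The residual is $O(N^{-1-\alpha})$ for ellipsoids with $a_m=m^{-\alpha}$, and for all such $K$ with metric entropy $O(t^{-1/\alpha})$ when $\alpha>1/2$.

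$\bullet$ We prove lower bounds for every ellipsoid (Theorem \ref{thmL}). They show that $\alpha=1/2$ is a true threshold for Anderson-type methods, and that these methods lose a power of $N$ against methods that know $K$.

Section \ref{Alg} presents a hyperplane framework with memory and a way to turn its output into a small residual. Section \ref{AAA} describes the Anderson-type method. The upper bounds are proved in Section \ref{Cov} and the lower bounds in Section \ref{Low}. Section \ref{App} gives applications, and Section \ref{Con} concludes.

\noindent{\bf Notation.} The norm is Euclidean, $\B$ is the closed unit ball, and $P_Q$ is the projection onto a closed convex set $Q$. Throughout, $\eta=1/L\le1/2$. The Gaussian measure $\mathcal N(0,\sigma^2I)$ is denoted by $\gamma_\sigma$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise and may change from line to line.

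\section{Derivative-Free Hyperplane Method with Memory}\label{Alg}
Both of our algorithms have two phases. The first finds a point $z_0$ with a small \emph{gap} $\sup_{u\in Q}\ip{F(u)}{z_0-u}$ on a suitable set $Q$. The second turns a gap $\delta$ into a residual of order $\sqrt{L\delta/N}$ in $N$ steps.

\subsection{General Framework}
DFPM uses each separating hyperplane once. Algorithm \ref{algo1} keeps all of them. It is a center-of-gravity method for a log-concave measure, and its output is an accuracy certificate in the sense of \cite{NOR10}. The rule that supplies the vectors $h_t$ is specified later.

\begin{algorithm}[ht]
\caption{Hyperplane framework with memory}\label{algo1}
\KwIn{a compact convex set $Q$, $\sigma>0$, and a probability measure $\pi$ on $\R^n$ with positive log-concave density. Set $\Omega:=\R^n$, $t:=0$.}

{\bf Step 1.} Let $\bar x$ be the centroid of $\pi$ restricted to $\Omega$. If $\dist(\bar x,Q)>2\sigma$, set $h:=\bar x-P_Q\bar x$ and go to Step 3.

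{\bf Step 2.} Set $t:=t+1$. Propose $x_t:=P_Q\bar x$ and receive a vector $h_t$. Stop if no $u\in Q$ satisfies
\begin{equation}\label{alive}
\ip{h_i}{x_i-u}>4\sigma\|h_i\|,\qquad i=1,\dots,t.
\end{equation}
Otherwise set $h:=h_t$.

{\bf Step 3.} Set $\Omega:=\Omega\cap\{y:\ip{h}{y-\bar x}\le0\}$ and go to Step 1.

\KwOut{weights $\lambda_i\ge0$ with $\sum_{i=1}^t\lambda_i=1$ and
\begin{equation}\label{cert}
\sum_{i=1}^t\lambda_i\big(\ip{h_i}{x_i-u}-4\sigma\|h_i\|\big)\le0,\qquad\forall\,u\in Q.
\end{equation}}
\end{algorithm}

The weights in \eqref{cert} exist at termination by the minimax theorem. A zero vector $h_t$ causes termination, so Step 3 always has $h\ne0$.

We use two classical facts. First, a half-space whose boundary passes through the centroid of a log-concave probability density has measure between $1/e$ and $1-1/e$ \cite[Lemma 5.12]{LV07}. Second, jointly Gaussian centered variables $X_i$ satisfy $\Pr(|X_i|\le s\ \forall i)\ge\prod_i\Pr(|X_i|\le s)$ \cite{Sidak67}. For a bounded set $X$, let
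\[
W_\sigma(X)=(2\pi\sigma^2)^{-n/2}\int_{\R^n} e^{-\dist(y,X)^2/(2\sigma^2)}\,dy .
\]
This is a rescaled Wills functional. Mourtada \cite{Mourtada23} studied its logarithm as a measure of complexity in sequential prediction.

\begin{lemma}\label{loc}
Algorithm \ref{algo1} stops after at most $1+3A$ proposals in each of the following cases.

\noindent(i) $Q\subset Q_0+r\B$ with $Q_0$ compact and convex, the density of $\pi$ is proportional to $e^{-\dist(y,Q_0)^2/(2\sigma^2)}$, and $A=\ln W_\sigma(Q_0)+r^2/(2\sigma^2)$.

\noindent(ii) $Q=R\B$, $\pi=\mathcal N(0,(R^2+\sigma^2)I)$, the received vectors span a space of dimension at most $q$, and $A=\frac12+\frac q2\ln(1+R^2/\sigma^2)$.

\noindent For the $Q$ and $\pi$ of case (ii), one always has $x_t\in\spn\{h_1,\dots,h_{t-1}\}$.
\end{lemma}
{\it Proof}
We begin with the last claim. The Gaussian measure and $\Omega$ are invariant under reflection in the span of the normals used so far, so $\bar x$ lies in that span. Both $P_Q\bar x$ and $\bar x-P_Q\bar x$ are multiples of $\bar x$. Hence Step 1 does not enlarge the span, and the claim follows.

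Suppose Step 3 has been executed $k$ times, and let $u\in Q$ satisfy \eqref{alive} for the proposals made up to then. Each of the $k$ cuts satisfies $\ip{h}{\bar x-u}\ge2\sigma\|h\|$. For a cut from Step 1 this is the projection inequality. For a cut from Step 2 it follows from \eqref{alive} and $\|x_t-\bar x\|\le2\sigma$. Thus $\Omega\supset u+Y$, where
\[
Y=\{y:|\ip hy|\le2\sigma\|h\|\text{ for each of the $k$ normals }h\}.
\]
The second fact gives $\gamma_\sigma(Y)\ge0.95^k$. We claim that $\pi(u+Y)\ge e^{-A}\gamma_\sigma(Y)$.

In case (i), take $u_0\in Q_0$ with $\|u-u_0\|\le r$. Since $\dist(y,Q_0)\le\|y-u_0\|$,
\[
W_\sigma(Q_0)\,\pi(u+Y)\ge\gamma_\sigma(u-u_0+Y)\ge e^{-r^2/(2\sigma^2)}\gamma_\sigma(Y).
\]
The last inequality uses $Y=-Y$ and $\cosh\ge1$. In case (ii), $u+Y$ is a cylinder over the span $V$ of the normals. For $y\in V$, the Cauchy--Schwarz inequality gives
\[
\frac{\|y+P_Vu\|^2}{R^2+\sigma^2}\le\frac{\|y\|^2}{\sigma^2}+\frac{\|P_Vu\|^2}{R^2}\le\frac{\|y\|^2}{\sigma^2}+1 .
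\]
Comparing the two Gaussian densities on $V$ proves the claim.

The first fact now yields $e^{-A}\,0.95^k\le\pi(\Omega)\le(1-1/e)^k$, so $k\le3A$. Every proposal except the last is followed by a cut.
\qed

\subsection{From the Gap to the Residual}
The second phase is the fast extragradient method of Lee and Kim \cite{LK21}. With $\theta_k=k/(k+1)$, it reads
\begin{equation}\label{FEG}
\begin{aligned}
z_{k+1/2}&=z_0+\theta_k(z_k-z_0)-\theta_k\eta F(z_k),\\
z_{k+1}&=z_0+\theta_k(z_k-z_0)-\eta F(z_{k+1/2}).
\end{aligned}
\end{equation}
Part (i) below is their potential inequality. We include the proof because we bound its right-hand side by the gap of $z_0$, not by the distance from $z_0$ to a solution.

\begin{lemma}\label{fin}
Let $F\in\mathcal M_L(K)$ and $k\ge1$. Then the following claims hold.

\noindent(i) $\|F(z_k)\|^2\le\frac{2L}{k}\ip{F(z_k)}{z_0-z_k}$.

\noindent(ii) If $K\subset D\B$, then $\|F(z_k)\|\le2L(\|z_0\|+D)/k$.

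\noindent(iii) If $K=-K$ is convex and $z_0\in3K$, then $z_k\in3K$.
\end{lemma}
{\it Proof}
(i) For $k\ge0$, put $g=F(z_k)$, $\tilde g=F(z_{k+1/2})$ and $g^+=F(z_{k+1})$. From \eqref{FEG},
\begin{align*}
(k+1)(z_{k+1}-z_k)&=-(z_k-z_0)-(k+1)\eta\tilde g,\\
k(z_{k+1}-z_k)&=-(z_{k+1}-z_0)-(k+1)\eta\tilde g.
\end{align*}
Substituting these into $k(k+1)\ip{g^+-g}{z_{k+1}-z_k}\ge0$ gives
\[
(k+1)\ip{g^+}{z_{k+1}-z_0}-k\ip{g}{z_k-z_0}\le-\eta(k+1)^2\ip{\tilde g}{g^+-\theta_kg}.
\]
The Lipschitz condition gives $\|g^+-\tilde g\|\le\|\tilde g-\theta_kg\|$, that is,
\[
\|g^+\|^2-\theta_k^2\|g\|^2\le2\ip{\tilde g}{g^+-\theta_kg}.
\]
Hence $\frac\eta2k^2\|F(z_k)\|^2+k\ip{F(z_k)}{z_k-z_0}$ is nonincreasing in $k$. It vanishes at $k=0$, which proves (i).

(ii) Since $z_k=T(z_k)+F(z_k)$, we have $\ip{F(z_k)}{z_0-z_k}\le\|F(z_k)\|(\|z_0\|+D)$. Now apply (i).

(iii) Write
\[
z_{k+1}=(1-\eta)\big(z_0+\theta_k(z_k-z_0)\big)+\theta_k\eta^2\big(z_k-T(z_k)\big)+\eta T(z_{k+1/2}).
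\]
If $z_0,z_k\in3K$, this point lies in $(3-2\eta+4\eta^2)K\subset3K$.
\qed

\section{Anderson Acceleration for an Unknown Range}\label{AAA}
We now assume only that $K\subset D\B$ for a known $D$. The method learns a subspace $E$ by storing every value of $T$ whose distance from $E$ exceeds a threshold $w$, as in greedy reduced basis methods \cite{BCDDPW11}. It uses Algorithm \ref{algo1} inside $E$ and extragradient steps \cite{Korpelevich76} in $E^\perp$. A similar splitting underlies the recursive projection method \cite{SK93}.

\begin{algorithm}[ht]
\caption{Anderson-type hyperplane method for \eqref{P}}\label{algo2}
\KwIn{$L\ge2$ and $0<\epsilon\le D$. For $N=2^i\lceil22L\rceil$, $i=0,1,\dots$, run the following trial with each $w\in\{2D,D,D/2,\dots\}$ such that $w\ge\epsilon$. Stop when a trial is completed.}

{\bf Step 1.} Set $E:=\{0\}$ and
\[
\delta=\frac{N\epsilon^2}{6L},\quad \beta=1-\frac{\min\{1,\delta/w^2\}}{8L},\quad
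B=\Big\lceil\frac{\ln(16LD^2/\epsilon^2)}{1-\beta}\Big\rceil,\quad \sigma=\frac{\epsilon^2}{12D}.
\]

{\bf Step 2.} Run Algorithm \ref{algo1} with $Q=2D\B$ and $\pi=\mathcal N(0,(4D^2+\sigma^2)I)$. Answer a proposal $x_t$ by the following \emph{sweep}. Put $f(y)=P_{E^\perp}F(x_t+y)$ and $y_0=0$. For $k=0,\dots,B-1$, compute
\begin{equation}\label{sweep}
\tilde y_k=y_k-\eta f(y_k),\qquad y_{k+1}=\beta^{-1}\big(y_k-\eta f(\tilde y_k)\big).
\end{equation}
With $\omega_k=\beta^k/\sum_{j<B}\beta^j$, set
\[
h_t=\sum_{k<B}\omega_kP_EF(x_t+\tilde y_k),\qquad p_t=x_t+\sum_{k<B}\omega_k\tilde y_k .
\]
Whenever an evaluation returns a value $v$ of $T$ with $\dist(v,E)>w$, replace $E$ by $E+\spn\{v\}$ and restart the current sweep. Abandon the trial if this step needs more than $N$ evaluations.

{\bf Step 3.} With the weights from \eqref{cert}, set $z_0=\sum_t\lambda_tp_t$. Perform $N$ steps of \eqref{FEG}.

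\KwOut{$z_N$.}
\end{algorithm}

Three features of Algorithm \ref{algo2} need comment.

\noindent{\bf Form of the iterates.} The space $E$ is spanned by observed values of $T$. It contains all earlier $h_i$, so $x_t\in E$ by Lemma \ref{loc}. The projections onto $E$ and $E^\perp$ map the span of the observed values into itself. By induction, every evaluation point and the output lie in that span, and the first evaluation point is $0$. Thus the method is Anderson-type.

\noindent{\bf Role of the extrapolation.} The solution may be far from $E$, in a direction that has not yet been observed. Dropping a component of size $w$ from the normal of a hyperplane could then cause an error of order $wD$. Restarting Algorithm \ref{algo1} whenever $E$ grows would avoid this error, but it would multiply our bound on the cost by $\dim E$. The factor $\beta^{-1}>1$ in \eqref{sweep} makes the $E^\perp$-components of the residuals telescope. Their average is exponentially small, and the error of the hyperplane is only of order $\delta$.

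\noindent{\bf Convex constraints.} Suppose a closed convex set $\mathcal C$ contains the range of $T$. Then $\dist(x,\mathcal C)\le\|F(x)\|$, so $\|F(P_{\mathcal C}x)\|\le(1+L)\|F(x)\|$. One final projection therefore gives a feasible approximate solution. We do not treat other constraints.

\section{Convergence Analysis}\label{Cov}
We first analyze one sweep.

\begin{lemma}\label{clean}
Let $F\in\mathcal M_L(D\B)$. Every completed sweep satisfies $\|h_t\|\le3D$, $\|p_t\|\le10D$ and
\[
\ip{F(u)}{p_t-u}\le\ip{h_t}{x_t-u}+2\delta,\qquad\forall\,u\in2D\B.
\]
\end{lemma}
{\it Proof}
The space $E$ is constant during a completed sweep, and $x_t\in E$. For $y\in E^\perp$ we have $f(y)=y-\nu(y)$, where $\nu(y)=P_{E^\perp}T(x_t+y)$. Moreover, $\|\nu\|\le w$ at all evaluation points of the sweep. From \eqref{sweep},
\[
\tilde y_k=(1-\eta)y_k+\eta\nu(y_k),\qquad
\beta y_{k+1}=(1-\eta+\eta^2)y_k-\eta^2\nu(y_k)+\eta\nu(\tilde y_k).
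\]
If $\|y_k\|\le4w$, then $\|\tilde y_k\|\le4w$ and
\[
\beta\|y_{k+1}\|\le(4-3\eta+5\eta^2)w\le4(1-\eta/8)w\le4\beta w .
\]
So all $y_k$ and $\tilde y_k$ have norm at most $4w\le8D$, and $\|p_t\|\le10D$. Also $P_EF(x_t+\tilde y_k)=x_t-P_ET(x_t+\tilde y_k)$, which gives $\|h_t\|\le3D$.

Since $\eta f(\tilde y_k)=y_k-\beta y_{k+1}$, we have $\eta\sum_{k<B}\beta^kf(\tilde y_k)=-\beta^By_B$. By the choice of $B$,
\begin{equation}\label{tele}
\Big\|\sum_{k<B}\omega_kf(\tilde y_k)\Big\|\le8LD\beta^B\le\frac{\epsilon^2}{2D}.
\end{equation}
The Lipschitz condition gives $\|f(\tilde y_k)-f(y_k)\|\le\|f(y_k)\|$, which is equivalent to $\|f(\tilde y_k)\|^2\le2\ip{f(\tilde y_k)}{f(y_k)}$. Expanding $\|y_k-\eta f(\tilde y_k)\|^2$, we get
\begin{align*}
2\eta\ip{f(\tilde y_k)}{\tilde y_k}
&=\|y_k\|^2-\beta^2\|y_{k+1}\|^2+\eta^2\big(\|f(\tilde y_k)\|^2-2\ip{f(\tilde y_k)}{f(y_k)}\big)\\
&\le\|y_k\|^2-\beta^2\|y_{k+1}\|^2 .
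\end{align*}
Multiply by $\beta^k$ and sum over $k<B$. As $y_0=0$, the right-hand side sums to at most $(1-\beta)\sum_{k<B}\beta^k\|y_k\|^2$. Therefore
\begin{equation}\label{offset}
\sum_{k<B}\omega_k\ip{f(\tilde y_k)}{\tilde y_k}\le8Lw^2(1-\beta)\le\delta .
\end{equation}
Finally, monotonicity and the splitting $\R^n=E\oplus E^\perp$ give
\begin{align*}
\ip{F(u)}{x_t+\tilde y_k-u}&\le\ip{F(x_t+\tilde y_k)}{x_t+\tilde y_k-u}\\
&=\ip{P_EF(x_t+\tilde y_k)}{x_t-u}+\ip{f(\tilde y_k)}{\tilde y_k}-\ip{f(\tilde y_k)}{u}.
\end{align*}
Average with the weights $\omega_k$ and use \eqref{tele}, \eqref{offset} and $\epsilon^2\le\delta$.
\qed

The next lemma bounds the dimension of $E$. Determinant arguments of this kind are used for greedy algorithms in \cite{DPW13}.

\begin{lemma}\label{dim}
Let $K\subset D\B$, $0<w\le2D$ and $d_m(K)\le w/2$. Suppose $v_1,\dots,v_q\in K$ satisfy $\dist(v_i,\spn\{v_j:j<i\})>w$ for all $i$. Then $q\le2m\log_2(2D/w)$.
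\end{lemma}
{\it Proof}
Let $V$ attain $d_m(K)$. Put $\theta=w/(2D)$ and $H=\theta P_V+P_{V^\perp}$. The parallelotope spanned by the $v_i$ has $q$-dimensional volume at least $w^q$. At most $m$ singular values of $H$ differ from $1$, and these equal $\theta\le1$. So the $Hv_i$ span a volume of at least $\theta^mw^q$. On the other hand, $\|Hv_i\|^2\le w^2/4+w^2/4$. Hadamard's inequality gives $\theta^mw^q\le(w/\sqrt2)^q$.
\qed

\begin{theorem}\label{thmA}
Let $K\subset D\B$ be arbitrary, $F\in\mathcal M_L(K)$, $0<\epsilon\le D$ and $\ell=1+\ln(LD/\epsilon)$. Algorithm \ref{algo2} returns a point with residual at most $\epsilon$ after at most
\[
CL\ell^4\min_{m\ge1}\Big(m+\frac{\sqrt m\,d_{m-1}(K)}{\epsilon}\Big)
\]
evaluations of $F$.
\end{theorem}
{\it Proof}
Consider a completed trial. By Lemma \ref{clean}, $4\sigma\|h_t\|\le\epsilon^2\le\delta$. Combining that lemma with \eqref{cert} gives
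\begin{equation}\label{gap}
\ip{F(u)}{z_0-u}\le3\delta,\qquad\forall\,u\in2D\B.
\end{equation}
Since $\|z_0\|\le10D$ and $N\ge22L$, Lemma \ref{fin} (ii) gives $\|F(z_N)\|\le D$. Hence $\|z_N\|\le2D$, and we may take $u=z_N$ in \eqref{gap}. Lemma \ref{fin} (i) yields $\|F(z_N)\|^2\le6L\delta/N=\epsilon^2$.

It remains to find a trial that is not abandoned. Fix $m\ge1$. Let $w$ be the smallest value in the grid that is at least $\max\{2d_{m-1}(K),\epsilon\}$. It exists because $d_{m-1}(K)\le D$, and it satisfies $w\le4d_{m-1}(K)+2\epsilon$.

By Lemma \ref{dim}, $\dim E\le Cm\ell$ throughout any trial with this $w$. So at most $Cm\ell$ sweeps are interrupted. By Lemma \ref{loc} (ii), at most $Cm\ell^2$ sweeps are completed. Each sweep uses at most $2B\le CL\ell(1+w^2/\delta)$ evaluations. Step 2 therefore needs at most
\[
CLm\ell^3\Big(1+\frac{Lw^2}{N\epsilon^2}\Big)
\]
evaluations. This is at most $N$ whenever
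\[
N\ge N_0:=C'L\ell^3\Big(m+\frac{\sqrt m\,d_{m-1}(K)}{\epsilon}\Big),
\]
where $C'\ge23$ is a sufficiently large absolute constant. Thus the algorithm stops with some $N\le2N_0$. There are at most $C\ell$ trials for each $N$, each costs at most $3N$ evaluations, and $N$ doubles. The total is at most $C\ell N_0$.
\qed

If $K$ is known, it can be built into the measure $\pi$. No sweeps are needed, and each proposal is answered by a single DFPM hyperplane.

\begin{theorem}\label{thmK}
Let $K=-K$ and $K_0$ be compact convex sets with $K\subset K_0+r\B$, where $r>0$. Put $\sigma=\sqrt{r\epsilon/L}$. Then
\[
N_*(K,\epsilon)\le4+6\ln W_\sigma(K_0)+291\,Lr/\epsilon .
\]
\end{theorem}
{\it Proof}
Run Algorithm \ref{algo1} as in Lemma \ref{loc} (i), with $3K$, $3K_0$, $3r$, $3\sigma$ in place of $Q$, $Q_0$, $r$, $\sigma$. Note that $W_{3\sigma}(3K_0)=W_\sigma(K_0)$. Answer the proposal $x_t$ by
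\[
p_t=x_t-\eta F(x_t),\qquad h_t=F(p_t).
\]
The point $p_t=(1-\eta)x_t+\eta T(x_t)$ lies in $3K$. From $\|h_t-F(x_t)\|\le\|F(x_t)\|$ we get
\[
\ip{h_t}{x_t-p_t}=\eta\ip{h_t}{F(x_t)}\ge\frac{\|h_t\|^2}{2L}\ge12\sigma\|h_t\|-72L\sigma^2 .
\]
Let $z_0=\sum_t\lambda_tp_t\in3K$. For $u\in3K$, monotonicity and \eqref{cert} give
\[
\ip{F(u)}{z_0-u}\le\sum_t\lambda_t\ip{h_t}{p_t-u}\le72L\sigma^2 .
\]
Now perform $k=\lceil144L^2\sigma^2/\epsilon^2\rceil$ steps of \eqref{FEG}. By Lemma \ref{fin} (iii) and (i), $\|F(z_k)\|^2\le144L^2\sigma^2/k\le\epsilon^2$. The number of evaluations is at most
\[
2+6\ln W_\sigma(K_0)+3r^2/\sigma^2+2k .
\]
The claim follows from $r^2/\sigma^2=L^2\sigma^2/\epsilon^2=Lr/\epsilon$.
\qed

\begin{corollary}\label{corK}
(i) For every $r>0$,
\[
N_*(\mathcal E,\epsilon)\le4+3\sum_{j:\,a_j>r}\ln\Big(1+\frac{a_j^2}{r^2}\Big)+294\,\frac{Lr}{\epsilon}.
\]
(ii) Let $\alpha>1/2$ and $b>0$. Suppose that a compact convex set $K=-K$ can be covered by at most $\exp(bt^{-1/\alpha})$ balls of radius $t$, for every $t>0$. Then $N_*(K,\epsilon)\le C_{\alpha,b}(L/\epsilon)^{1/(1+\alpha)}$ for $0<\epsilon\le1$.
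\end{corollary}
{\it Proof}
(i) Take $K_0=\{v\in\mathcal E:v_j=0\text{ if }a_j\le r\}$, so that $\mathcal E\subset K_0+r\B$. Put $s_j=a_j\sigma/r$ if $a_j>r$, and $s_j=0$ otherwise. For $v\in K_0$ and $y\in\R^n$, the Cauchy--Schwarz inequality in each coordinate gives
\[
\sum_j\frac{y_j^2}{\sigma^2+s_j^2}\le\frac{\|y-v\|^2}{\sigma^2}+\sum_{j:\,a_j>r}\frac{v_j^2}{s_j^2}\le\frac{\|y-v\|^2+r^2}{\sigma^2}.
\]
Taking $v=P_{K_0}y$ and integrating, we obtain
\[
W_\sigma(K_0)\le e^{r^2/(2\sigma^2)}\prod_{j:\,a_j>r}(1+a_j^2/r^2)^{1/2}.
\]
Now apply Theorem \ref{thmK}.

(ii) Take $K_0=K$. We bound $W_\sigma(K)$ as in \cite{Mourtada23}. The functional $W_\sigma$ is translation invariant and subadditive under unions. Split $K$ into at most $\exp(br^{-1/\alpha})$ pieces, each contained in a ball of radius $r$. Let $X\subset r\B$ be a translate of one piece, and let $Z$ be a standard Gaussian vector. The function $\xi(Z)=\sup_{v\in X}\ip vZ$ is $r$-Lipschitz. Gaussian concentration \cite[Theorem 5.5]{BLM13} gives
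\[
W_\sigma(X)=\mathbb E\sup_{v\in X}e^{\ip vZ/\sigma-\|v\|^2/(2\sigma^2)}\le\mathbb E\,e^{\xi/\sigma}\le\exp\Big(\frac{\mathbb E\xi}{\sigma}+\frac{r^2}{2\sigma^2}\Big).
\]
Dudley's entropy bound \cite[Corollary 13.2]{BLM13} and $\alpha>1/2$ give
\[
\mathbb E\xi\le C\int_0^r\sqrt{bt^{-1/\alpha}}\,dt\le C_{\alpha,b}\,r^{1-1/(2\alpha)} .
\]
Hence $\ln W_\sigma(K)\le C_{\alpha,b}(r^{-1/\alpha}+r^2/\sigma^2)$. Choose $r=(\epsilon/L)^{\alpha/(1+\alpha)}$ in Theorem \ref{thmK}.
\qed

\section{Lower Bounds}\label{Low}
Shift operators are the standard hard instances for fixed-point iterations \cite{PR22}. We observe that a shift remains hard when its range is reduced to a simplex of monotone sequences, and that this simplex fits into a thin ellipsoid. For an integer $M\ge1$ and $\rho>0$, let
\[
\Delta=\{y\in\R^M:\rho\ge y_1\ge\dots\ge y_M\ge0\},\qquad S(y)=(\rho,y_1,\dots,y_{M-1}).
\]
For $U\in\R^{n\times M}$ with orthonormal columns $u_1,\dots,u_M$, define
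\[
T_U(x)=U\,S\big(P_\Delta(U^\top x)\big).
\]
The map $T_U$ is nonexpansive. Its range lies in $U\Delta$, because $S(\Delta)\subset\Delta$.

\begin{lemma}\label{chain}
(i) For every $U$, an Anderson-type method applied to $T_U$ with at most $M-1$ evaluations returns a point with residual at least $\rho/\sqrt M$, however its weights are chosen.

\noindent(ii) Let $V\subset\R^n$ be a subspace of dimension $2M$. For every deterministic algorithm with at most $M-1$ evaluations, there is a $U$ with columns in $V$ for which the same bound holds.
\end{lemma}
{\it Proof}
Let $0\le k<M$, and let $x$ be orthogonal to $u_{k+1},\dots,u_M$. Put $y=P_\Delta(U^\top x)$. Setting the last $M-k$ coordinates of $y$ to zero keeps it in $\Delta$ and does not increase its distance from $U^\top x$. By uniqueness of the projection, these coordinates vanish. Hence $T_U(x)\in\spn\{u_1,\dots,u_{k+1}\}$, and this value is determined by $x$ and $u_1,\dots,u_{k+1}$. Since $S(y)\in\Delta$ and $P_\Delta$ is nonexpansive,
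\begin{equation}\label{res}
\|x-T_U(x)\|\ge\|U^\top x-S(y)\|\ge\|y-S(y)\|\ge\frac{\rho}{\sqrt M}.
\end{equation}
The last step holds because the coordinates of $S(y)-y$ sum to $\rho-y_M=\rho$.

By repeating an evaluation if necessary, we may assume that the method evaluates at $x_0,\dots,x_{M-2}$ and returns $x_{M-1}$. In case (i), induction gives $x_k\in\spn\{u_1,\dots,u_k\}$, so \eqref{res} applies to $x_{M-1}$.

In case (ii) we use a resisting oracle \cite{NY83}. When $x_k$ is produced, choose a unit vector $u_{k+1}\in V$ orthogonal to $x_0,\dots,x_k$ and to $u_1,\dots,u_k$. This imposes at most $2M-1$ linear conditions. The value $T_U(x_k)$ is then determined, regardless of the later choices. The output $x_{M-1}$ is orthogonal to $u_M$, so \eqref{res} applies again.
\qed

\begin{theorem}\label{thmL}
(i) Let $M=2^J\le n$. There is a nonexpansive $T:\R^n\to\mathcal E$ on which every Anderson-type method with at most $M-1$ evaluations returns a residual of at least
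\begin{equation}\label{haar}
\frac1M\Big(\sum_{j=0}^J\frac1{2^ja_{2^j}^2}\Big)^{-1/2}.
\end{equation}
If $2M\le n$, every deterministic algorithm with at most $M-1$ evaluations obeys the same bound on some nonexpansive map into a rotation of $\mathcal E$.

\noindent(ii) Let $M$ be a positive integer with $2M\le n$. Every deterministic algorithm with at most $M-1$ evaluations returns a residual of at least $a_{2M}/M$ on some nonexpansive $T:\R^n\to\mathcal E$.
\end{theorem}
{\it Proof}
(i) The vertices of $\Delta$ are the vectors $\rho(1,\dots,1,0,\dots,0)$. Expand a vertex in the orthonormal Haar basis of $\R^M$. Its coefficient on the constant vector is at most $\rho\sqrt M$. Level $j\in\{1,\dots,J\}$ consists of $2^{j-1}$ vectors of mean zero, supported on disjoint blocks of length $M/2^{j-1}$. Only a block containing the jump can give a nonzero coefficient. The square of this coefficient is at most
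\[
\frac{\rho^2(M/2^j)^2}{M/2^{j-1}}\le\frac{\rho^2M}{2^j}.
\]
Let $U_0$ be the isometry that maps the Haar vectors, ordered by level, to the first $M$ coordinate vectors of $\R^n$. Level $j$ goes to axes of length at least $a_{2^j}$. So each vertex $v$ of $U_0\Delta$ satisfies
\[
\sum_i\frac{v_i^2}{a_i^2}\le\rho^2M\sum_{j=0}^J\frac1{2^ja_{2^j}^2}.
\]
Choose $\rho$ so that the right-hand side equals $1$. Then $U_0\Delta\subset\mathcal E$, and $\rho/\sqrt M$ equals \eqref{haar}. The first claim follows from Lemma \ref{chain} (i). If $2M\le n$, every $U\Delta$ is a rotation of $U_0\Delta$, and the second claim follows from Lemma \ref{chain} (ii).

(ii) Apply Lemma \ref{chain} (ii) with $V$ spanned by the first $2M$ axes and $\rho=a_{2M}/\sqrt M$. Then $U\Delta\subset V\cap a_{2M}\B\subset\mathcal E$.
\qed

\noindent{\it Proof of Theorem \ref{main}}
We have $\mathcal E\subset a_1\B$ and $d_{m-1}(\mathcal E)\le a_m$. So Theorem \ref{thmA} gives the upper bound in \eqref{mainA}. For the upper bound in \eqref{mainK}, take $r=\max\{a_m,\epsilon\}$ in Corollary \ref{corK} (i). The sum has fewer than $m$ terms, each at most $2\ell$.

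For the lower bound in \eqref{mainA} we may assume $\Psi>2$. Let $M=2^J$ be the largest power of two with $2M\sqrt{J+1}<\Psi$. Since $\Psi\le n+1$, we have $2M\le n$. For $m\le M$, the definition of $\Psi$ gives $\sqrt m\,a_m\ge\epsilon(\Psi-m)>\epsilon\Psi/2$. Hence \eqref{haar} exceeds
\[
\frac{\epsilon\Psi}{2M\sqrt{J+1}}>\epsilon .
\]
By Theorem \ref{thmL} (i), at least $M$ evaluations are needed, both by Anderson-type methods and by deterministic algorithms that work for all rotations. Maximality gives $4M\sqrt{J+2}\ge\Psi$. Also $J+2\le C\ell$, because $M\le\Psi\le1+a_1/\epsilon$. Thus $M\ge c\,\ell^{-1/2}\Psi$.

Finally, let $M$ be an integer with $1\le M<\Phi/4$. Then $a_{2M}\ge\epsilon(\Phi-2M)>2M\epsilon$. In particular $2M\le n$, and Theorem \ref{thmL} (ii) gives $N_*(\mathcal E,\epsilon)\ge M$. This proves the lower bound in \eqref{mainK}.
\qed

\section{Applications}\label{App}
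\subsection{Smoothing Operators of Finite Order}
For power-law semi-axes, most of the logarithmic factors disappear.

\begin{corollary}\label{power}
Let $a_j=j^{-\alpha}$ for $j\le n$, where $\alpha>0$. Let $0<\epsilon\le1$, $n\ge1/\epsilon$ and $\ell=1+\ln(L/\epsilon)$. With constants depending only on $\alpha$ and $L$,
\[
1+N_*(\mathcal E,\epsilon)\asymp\epsilon^{-1/(1+\alpha)},
\]
and the following claims hold.

\noindent(i) If $\alpha<1/2$, then $1+N_{\rm A}(\mathcal E,\epsilon)\asymp\epsilon^{-1}$.

\noindent(ii) If $\alpha=1/2$, then $c\,\ell^{-1/2}\epsilon^{-1}\le1+N_{\rm A}(\mathcal E,\epsilon)\le C\epsilon^{-1}$.

\noindent(iii) If $\alpha>1/2$, then $c\,\epsilon^{-2/(2\alpha+1)}\le1+N_{\rm A}(\mathcal E,\epsilon)\le C\ell^4\epsilon^{-2/(2\alpha+1)}$.
\end{corollary}
{\it Proof}
The sum in Corollary \ref{corK} (i) is at most $C_\alpha r^{-1/\alpha}$. Taking $r=\epsilon^{\alpha/(1+\alpha)}$ gives the upper bound on $N_*$. The lower bound follows from \eqref{mainK} and $\Phi\ge\epsilon^{-1/(1+\alpha)}$.

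The iteration \eqref{FEG} with $z_0=0$ is Anderson-type, so $N_{\rm A}\le CL/\epsilon$ by Lemma \ref{fin} (ii). For $\alpha>1/2$, use Theorem \ref{thmA} with $m=\lceil\epsilon^{-2/(2\alpha+1)}\rceil$. In the three cases, \eqref{haar} is of order $M^{-1}$, $M^{-1}(J+1)^{-1/2}$ and $M^{-\alpha-1/2}$, respectively. This gives the lower bounds, and only values $M\le1/\epsilon\le n$ are needed.
\qed

In Fourier coordinates, the unit ball of the Sobolev space $H^s$ on a $k$-dimensional torus is an ellipsoid in $L^2$ with $a_j\asymp j^{-s/k}$. Consider its truncations to a large number of Fourier modes. Over all $F\in\mathcal M_L(K)$ with such a $K$, Anderson-type methods can improve the exponent of the rate $1/N$ exactly when $s>k/2$. This is also the condition for $H^s$ to embed into the continuous functions.

\subsection{Ranges of Bounded Variation}
The loss of Anderson-type methods can be quadratic. Let $n\ge1/\epsilon$ be a power of two, and let
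\[
K=X-X,\qquad X=\{x\in\R^n:n^{-1/2}\ge x_1\ge\dots\ge x_n\ge0\}.
\]
Monotone functions with values in $[0,1]$ have $L^2$ metric entropy at most $C/t$ at scale $t$, for every probability measure \cite[Theorem 2.7.5]{VW96}. So Corollary \ref{corK} (ii) applies with $\alpha=1$. On the other hand, let $M\le n$ be a power of two, and let the columns of $U$ be the normalized indicators of $M$ consecutive blocks of equal length. With $\rho=M^{-1/2}$ we have $U\Delta\subset K$, and Lemma \ref{chain} (i) gives a residual of at least $1/M$. For $0<\epsilon\le1$, we conclude that
\[
N_*(K,\epsilon)\le C\sqrt{L/\epsilon},\qquad N_{\rm A}(K,\epsilon)\ge\frac1{2\epsilon}-1 .
\]

\subsection{Convex Mixing}
Convex weights with steps of bounded relative length cannot exploit compactness in the worst case. Let $K=[-1,1]\subset\R$, $0<\epsilon<1/4$ and $T(x)=P_K(x+2\epsilon)$. Then $F(x)=-2\epsilon$ for $|x|\le1-2\epsilon$. In AA-DFPM \cite{JWD24}, the projection step moves $x_k$ by at most $\kappa\|F(x_k)\|$, where $\kappa$ depends only on the fixed parameters of the method. The next iterate is a convex combination of past iterates and their projection steps. So $\max_{j\le k}|x_j|$ grows by at most $2\kappa\epsilon$ per iteration while it is at most $1-2\epsilon$. Starting from $0$, at least $1/(4\kappa\epsilon)$ iterations are needed to reach the residual $\epsilon$. Since $d_1(K)=0$, Algorithm \ref{algo2} needs only $O(\log^4(1/\epsilon))$ evaluations.

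\section{Conclusions}\label{Con}
For Lipschitz monotone equations whose fixed-point map ranges in an ellipsoid, we determined the evaluation complexity of Anderson-type methods and of general deterministic algorithms, for fixed $L$ and up to logarithmic factors. For semi-axes $m^{-\alpha}$, mixing improves the exponent of anchoring exactly when $\alpha>1/2$. Above this threshold, knowing the ellipsoid improves the residual by a further factor of about $\sqrt N$.

Several questions remain. We do not claim that the logarithmic factors or the dependence on $L$ are sharp. Our algorithms compute centroids of log-concave measures, and we have not bounded their arithmetic cost or tested them numerically. The upper bound of Theorem \ref{thmA} holds for every bounded range, but we have no matching lower bound for every convex range. It is also open whether a safeguarded form of the classical least-squares weights attains the rate in Corollary \ref{power} (iii).

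\end{document}
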